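# Minimax rates for incremental convex minimization with a short list of sweeping orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental method for minimizing the average of $m$ convex functions visits one component per step. We ask what it gains if its sequence of visits may be any of $N$ sequences listed in advance, for instance one drawn with $\log_2 N$ random bits. We answer this up to absolute constants, for Euclidean problems of unrestricted dimension and in terms of oracle calls.

Suppose that $K\ge1$ sweeps are allowed and $N\max\{K,\log_2^2(2m)\}\le m$. For Lipschitz components, the optimal expected error in the objective value is of order $N^{-1/4}K^{-1}$. With a strongly convex regularizer, the optimal distance to the minimizer is of order $N^{-1/2}K^{-1}$. For components with Lipschitz gradients, the optimal objective error is of order $N^{-1/3}K^{-2}$, provided also that $K\ge4$ and $NK^3\le m$. In the nonsmooth cases we also find the rates for less than one sweep.

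The upper bounds come from a dual averaging algorithm that estimates the minimizer together with the component subgradients at it. The lower bounds hold for every $N$.

**Keywords.** finite-sum convex minimization; incremental mirror descent; sweeping orders; limited randomness; oracle complexity

**AMS subject classification.** 90C25, 90C60, 68W20

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in C}F(x),\qquad F:=\frac1m\sum_{i=1}^m f_i, \tag{1}$$

where $C\subseteq\mathbb R^n$ is closed and convex, the $f_i$ are convex and $m$ is large. Incremental algorithms [3, 15] access one component per step, and their performance depends on how the components are selected. Boţ and Böhm [4] studied an incremental mirror descent algorithm that sweeps through a fixed order and skips components at random. They closed by raising two questions: what other selection procedures can achieve, and whether differentiable components allow better estimates.

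We study both questions for all selection procedures with a prescribed number of outcomes. Call an algorithm an *$N$-order method* if its whole sequence of visits belongs to a list of $N$ sequences chosen before the components are. Everything else may be adaptive and randomized. The algorithms of [4] have $N=1$, and a data-independent rule driven by $s$ random bits has $N\le2^s$.

With $T=Km$ steps, the optimal normalized errors are as follows, up to absolute constants.

| Components | Error measure | $1/N\le K\le1$ | $K\ge1$ |
|---|---|---|---|
| Lipschitz, plus a strongly convex regularizer | distance | $(NK)^{-1/2}$ | $N^{-1/2}K^{-1}$ |
| Lipschitz | objective value | $(NK)^{-1/4}$ | $N^{-1/4}K^{-1}$ |
| Lipschitz gradients | objective value | not treated | $N^{-1/3}K^{-2}$ for $K\ge4$ |

The upper bounds assume $N\max\{K,\log_2^2(2m)\}\le m$, with $K^3$ in place of $K$ in the last row. The lower bounds assume a sufficiently large dimension. For $K\ge1$ in this range, a random bit is therefore worth a factor $2^{1/2}$, $2^{1/4}$ or $2^{1/3}$, depending on the problem.

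Earlier work mostly concerns a single order or unlimited randomness. The classical bound for the cyclic subgradient method is $O(K^{-1/2})$ [15]. A new random permutation in every sweep gives $O(m^{-1/4}K^{-1/2})$ [11]; see also [12] and the survey [6]. The closest work is that of Woodworth and Srebro [20], who separated deterministic from randomized finite-sum algorithms. They proved a deterministic lower bound of order $1/K$ for Lipschitz components and matched it using proximal oracles. The same lower bound holds for randomized methods with cyclic access [5]. By trying all outcomes of $\log_2N$ coin flips, one deduces from [20] a lower bound of order $1/(NK)$ for $K\geq 1$.

For estimating a mean by averaging sampled entries, the trade-off between samples and random bits is classical [8, 19], and our rate $(NK)^{-1/2}$ is its analogue. Hoza and Klivans [9] reuse random bits across adaptive estimates, with guarantees that depend on the dimension. We know of no published result that determines the dependence on $N$ for (1).

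Section 2 defines the model and states the main theorem. Section 3 presents the algorithm and the orders, and Section 4 derives the rates for objective values. The lower bounds are proved in Section 5. Section 6 compares the results with standard selection rules.

## 2 Methods with $N$ orders and the main result

All norms on vectors are Euclidean, and matrices carry the operator norm. We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The indicator function of $C$ is $\iota_C$, and $f'(x)$ denotes a subgradient. Throughout, $m\ge2$ and the functions $f_i:\mathbb R^n\to\mathbb R$ are convex.

**Problem 2.1.** *Let $H$ be proper, lower semicontinuous and $\sigma$-strongly convex, and let $C=\overline{\operatorname{dom}H}$. All subgradients of the $f_i$ at points of $C$ have norm at most $L$. The error of $\hat x$ is $\frac{\sigma}{L}\|\hat x-x^*\|$, where $x^*$ minimizes $F+H$.*

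**Problem 2.2.** *Let $C$ be closed, convex and contained in the ball of radius $R$ around a point $x_0\in C$. All subgradients of the $f_i$ at points of $C$ have norm at most $L$. The error of $\hat x\in C$ is $(F(\hat x)-\min_CF)/(LR)$.*

**Problem 2.3.** *Let $C$ be as in Problem 2.2, and let every $f_i$ have a $\beta$-Lipschitz gradient on $\mathbb R^n$. The error of $\hat x\in C$ is $(F(\hat x)-\min_CF)/(\beta R^2)$.*

A *method* knows all the data except the components. In step $t\in[T]$ it selects $i_t\in[m]$ and $x_t\in C$. It receives $f_{i_t}(x_t)$ and the subgradient of least norm at $x_t$. (Our algorithms work with any subgradient.) After $T$ steps it returns $\hat x\in C$. Its choices are arbitrary measurable functions of the earlier answers and of an unlimited random source.

**Definition 2.4.** An *order* is an element of $[m]^T$. An *$N$-order method* is a method with a list of $N$ orders, independent of the components, that contains $(i_1,\dots,i_T)$ in every run.

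**Example 2.5.** Random sweeping as in [4] is a $1$-order method, if a skipped component counts as a step whose answer is discarded. Shuffling once is an $m!$-order method. The definition also allows the choice within the list to depend on the answers.

Let $E_1,E_2,E_3$ be the minimax errors of $N$-order methods with $T$ steps for Problems 2.1, 2.2 and 2.3. That is, in each dimension we take the infimum over methods of the worst-case expected error, and then the supremum over dimensions. Put

$$K=\frac Tm,\qquad \ell=\min\{m,T\},\qquad \theta=\min\Big\{1,\frac1K\Big\},\qquad d=\max\{1,N\min\{1,K\}\}.$$

For $K\ge1$ we simply have $\theta=1/K$ and $d=N$. We call the list *short* if

$$N\max\{K,\log^2(2m)\}\le m. \tag{2}$$

**Theorem 2.6.** *Let $m\ge2$ and $T,N\ge1$.*

*(i) It holds that*

$$\theta d^{-1/2}+T^{-1/2}\ \lesssim\ E_1\ \lesssim\ \theta d^{-1/2}+T^{-1/2}\big(1+\sqrt\theta\,\log(2\ell)\big).$$

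*Under (2), $E_1\asymp\theta d^{-1/2}$.*

*(ii) It holds that $E_2\gtrsim\theta d^{-1/4}$. Under (2), $E_2\asymp\theta d^{-1/4}$.*

*(iii) If $K\ge4$, then $E_3\gtrsim N^{-1/3}K^{-2}$. If moreover (2) holds and $NK^3\le m$, then $E_3\asymp N^{-1/3}K^{-2}$.*

To choose the orders we use three results of Marcus, Spielman and Srivastava. For a polynomial $p$ of degree $k$ with real roots $\lambda_1,\dots,\lambda_k$ and for $w>0$, let $\mathcal K_p(w)$ be the unique $x>\max_j\lambda_j$ with $\frac1k\sum_j(x-\lambda_j)^{-1}=w$. Let $M$ be a symmetric $m\times m$ matrix with $M\mathbf 1=0$ and $\det(xI-M)=xp(x)$. Let $P_1,\dots,P_N$ be independent, uniformly random permutation matrices.

- (a) The expected characteristic polynomial of $\sum_\omega P_\omega MP_\omega^\top$ is real-rooted. It equals $x\,(p\boxplus\dots\boxplus p)(x)$ with $N$ factors, where $\boxplus$ is the symmetric additive convolution in degree $m-1$ [13].
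- (b) With positive probability, the largest eigenvalue of this sum is at most the largest root of that polynomial [13].
- (c) For real-rooted $p,q$ of the same degree, $\mathcal K_{p\boxplus q}(w)\le\mathcal K_p(w)+\mathcal K_q(w)-1/w$ [14].

**Lemma 2.7.** *Let $M$ be positive semidefinite with $M\mathbf 1=0$ and $\|M\|\le\Lambda$, where $\Lambda>0$. Then there are permutation matrices $P_1,\dots,P_N$ such that*

$$\Big\|\sum_{\omega=1}^NP_\omega MP_\omega^\top\Big\|\le2\Lambda+\frac{2N\operatorname{tr}M}{m-1}.$$

*Proof.* The roots $\lambda_j$ of $p$ lie in $[0,\Lambda]$ and have mean $\bar\lambda=\operatorname{tr}M/(m-1)$. For $x=2\Lambda+2\bar\lambda$ we have

$$\frac1{x-\lambda_j}=\frac1x\Big(1+\frac{\lambda_j}{x-\lambda_j}\Big)\le\frac1x\Big(1+\frac{\lambda_j}\Lambda\Big).$$

The mean of the right-hand side is $1/(2\Lambda)$, so $\mathcal K_p(1/(2\Lambda))\le2\Lambda+2\bar\lambda$. By (c), every root of the $N$-fold convolution is at most $N(2\Lambda+2\bar\lambda)-2(N-1)\Lambda=2\Lambda+2N\bar\lambda$. Now apply (a) and (b). □

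## 3 A dual averaging algorithm with estimated subgradients

In this section we address Problem 2.1. By the optimality of $x^*$ there are $g_i^*\in\partial f_i(x^*)$ whose mean $\bar g$ satisfies $-\bar g\in\partial H(x^*)$. Put $\xi_i^*=g_i^*-\bar g$ and $G^2=\frac1m\sum_i\|g_i^*\|^2\le L^2$. Define

$$Z=\Big\{\xi\in(\mathbb R^n)^m:\sum_i\xi_i=0\Big\},\qquad \Xi=\{\xi\in Z:\|\xi_i\|\le2L\text{ for all }i\}.$$

Then $\xi^*\in\Xi$ and $\sum_i\|\xi_i^*\|^2\le mG^2$.

The functions $f_i-\langle\xi_i^*,\cdot\rangle+H$ are all minimized at $x^*$. If $\xi^*$ were known, the order of the visits would thus be immaterial. We therefore let regularized dual averaging [18, 21] treat $\xi^*$ as a second unknown.

We say that a quadratic form $Q$ on $Z$ *controls* the order $(i_1,\dots,i_T)$ if

$$\Big\|\sum_{s=1}^t\xi_{i_s}\Big\|^2\le Q(\xi)\qquad\text{for all }\xi\in Z,\ t\in[T]. \tag{3}$$

**Algorithm 3.1.** *Given an order and a form $Q$ that controls it, put $A_t=t(t+1)/2$ and iterate*

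$$(\forall t\in[T])\quad\left[\begin{array}{l}(x_t,\xi^t)\in\displaystyle\operatorname*{arg\,min}_{(x,\xi)\in\mathbb R^n\times\Xi}\Big\{\sum_{s<t}s\langle g_s-\xi_{i_s},x-x_s\rangle+A_tH(x)+\frac8\sigma Q(\xi)\Big\}\\[2mm] g_t=f_{i_t}'(x_t).\end{array}\right.$$

*Return $\bar x=A_T^{-1}\sum_{t=1}^Tt\,x_t$.*

A minimizer exists because $\Xi$ is compact and $H$ is strongly convex. It satisfies

$$x_t=\nabla H^*\Big(-A_t^{-1}\sum_{s<t}s\,(g_s-\xi^t_{i_s})\Big),$$

where $H^*$ is the conjugate of $H$. So the iterates lie in the image of the mirror map, and $H$ need not be differentiable.

**Theorem 3.2.** *In the setting of Problem 2.1, for every order and every form $Q$ that controls it,*

$$\|\bar x-x^*\|^2\le\frac{32\,Q(\xi^*)+72\,L^2T}{\sigma^2T^2}.$$

*Proof.* On $\operatorname{dom}H\times\Xi$ define

$$h_t(x,\xi)=\langle g_t-\xi_{i_t},x-x_t\rangle+H(x)-H(x_t),\qquad \Phi_t=\frac8\sigma Q+\sum_{s\le t}s\,h_s.$$

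We first show that

$$\inf\Phi_t\ge\inf\Phi_{t-1}-18L^2/\sigma. \tag{4}$$

For $\eta\in Z$ put $S_t\eta=\sum_{s\le t}\eta_{i_s}$ and $W_t\eta=\sum_{s\le t}s\,\eta_{i_s}$. Since $W_t=tS_t-\sum_{s<t}S_s$, condition (3) gives $\|W_j\eta\|\le2t\sqrt{Q(\eta)}$ for all $j\le t$. Hence

$$|\langle W_j\eta,u\rangle|\le\frac{\sigma t^2}8\|u\|^2+\frac8\sigma Q(\eta)\qquad(j\le t,\ u\in\mathbb R^n). \tag{5}$$

The function $\Psi_t(x,\xi)=\Phi_{t-1}(x,\xi)+t(H(x)-H(x_t))$ differs from the objective of step $t$ by a constant. As $H-\frac\sigma2\|\cdot\|^2$ is convex, $\Psi_t$ is the sum of a convex function and the quadratic form

$$q_t(x,\xi)=\frac{\sigma A_t}2\|x\|^2-\langle W_{t-1}\xi,x\rangle+\frac8\sigma Q(\xi).$$

By (5) and $A_t\ge t^2/2$, this form is nonnegative. In particular, each step of the algorithm is a convex program.

Fix $(x,\xi)$ and write $u=x-x_t$ and $\eta=\xi-\xi^t$. At the minimizer $(x_t,\xi^t)$, the vector $-\nabla q_t(x_t,\xi^t)$ is a subgradient of $\Psi_t-q_t$. Expanding $q_t$ around this point gives

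$$\Psi_t(x,\xi)\ge\Psi_t(x_t,\xi^t)+q_t(u,\eta)\ge\inf\Phi_{t-1}+q_t(u,\eta).$$

Moreover,

$$\Phi_t(x,\xi)-\Psi_t(x,\xi)=t\langle g_t-\xi^t_{i_t},u\rangle-t\langle\eta_{i_t},u\rangle.$$

We add these relations and use $\|g_t-\xi^t_{i_t}\|\le3L$ and (5):

$$\begin{aligned}\Phi_t(x,\xi)-\inf\Phi_{t-1}&\ge\frac{\sigma t^2}4\|u\|^2-\langle W_t\eta,u\rangle+\frac8\sigma Q(\eta)-3Lt\|u\|\\&\ge\frac{\sigma t^2}8\|u\|^2-3Lt\|u\|\ \ge\ -\frac{18L^2}\sigma.\end{aligned}$$

This proves (4). Since $\inf\Phi_0=0$, we obtain $\Phi_T(x^*,\xi^*)\ge-18L^2T/\sigma$.

On the other hand,

$$h_t(x^*,\xi^*)=\langle g_t-g^*_{i_t},x^*-x_t\rangle+\big[H(x^*)-H(x_t)+\langle\bar g,x^*-x_t\rangle\big].$$

The first term is nonpositive by monotonicity of $\partial f_{i_t}$. The bracket is at most $-\frac\sigma2\|x_t-x^*\|^2$ because $-\bar g\in\partial H(x^*)$. Therefore

$$\frac\sigma2\sum_{t=1}^Tt\|x_t-x^*\|^2\le\frac{8Q(\xi^*)+18L^2T}\sigma.$$

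Jensen's inequality and $A_T\ge T^2/2$ finish the proof. □

**Example 3.3.** The cyclic order is controlled by $Q(\xi)=m\sum_i\|\xi_i\|^2$, since complete sweeps contribute zero to the sum in (3). For $T\le m^2$, Theorem 3.2 then gives

$$\|\bar x-x^*\|\le\frac{11\,mL}{\sigma T}. \tag{6}$$

The vector $\xi^*$ does not depend on the order. It is thus enough to find $N$ orders whose controlling forms are small on average.

**Proposition 3.4.** *There are $N$ orders, depending only on $m,T,N$, and forms $Q_1,\dots,Q_N$ that control them, such that*

$$\frac1N\sum_{\omega=1}^NQ_\omega(\xi)\le\ell\Big(\frac{32}N+\frac{18\log^2(2\ell)}m\Big)\sum_{i=1}^m\|\xi_i\|^2\qquad\text{for all }\xi\in Z.$$

*Each order consists of the first $T$ terms of a periodically repeated permutation.*

*Proof.* We use a weighted version of the dyadic decomposition of Rademacher and Menshov. Let $k=\lfloor\log\ell\rfloor$. For $0\le j\le k$, let $\mathcal B_j$ be the family of those intervals $\{b2^j+1,\dots,(b+1)2^j\}$, $b=0,1,\dots$, that are contained in $[\ell]$. Put $c_j=\min\{2^{(k-j)/2},k+1\}$. Then

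$$\sum_jc_j^{-1}\le\frac92,\qquad\sum_jc_j2^j\le\frac72\ell,\qquad\sum_jc_j\le\log^2(2\ell).$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$, and define the symmetric matrix $M$ by

$$z^\top Mz=\frac92\sum_{j=0}^kc_j\sum_{B\in\mathcal B_j}\Big(\sum_{s\in B}(\Pi z)_s\Big)^2.$$

The intervals in $\mathcal B_j$ are disjoint, so the inner quadratic form has norm at most $2^j$ and trace at most $\ell$. Thus $M\mathbf 1=0$, $\|M\|\le16\ell$ and $\operatorname{tr}M\le\frac92\ell\log^2(2\ell)$.

Every set $[t]$ with $t\le\ell$ is a disjoint union of intervals, at most one from each $\mathcal B_j$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{s\le t}z_s\Big)^2\le z^\top Mz\qquad(z\perp\mathbf 1,\ t\le\ell). \tag{7}$$

Take $P_1,\dots,P_N$ from Lemma 2.7. Define $\pi_\omega$ by $P_\omega e_s=e_{\pi_\omega(s)}$, and set

$$Q_\omega(\xi)=\sum_{s,t=1}^mM_{st}\langle\xi_{\pi_\omega(s)},\xi_{\pi_\omega(t)}\rangle.$$

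Apply (7) to each coordinate of $\mathbb R^n$. Since complete sweeps sum to zero, $Q_\omega$ controls the order obtained by repeating $\pi_\omega$. Lemma 2.7, applied coordinatewise, and $m-1\ge m/2$ give the asserted bound. □

**Corollary 3.5.** *Run Algorithm 3.1 along an order drawn uniformly from the list of Proposition 3.4. Then*

$$\mathbb E\|\bar x-x^*\|^2\lesssim\frac{G^2}{\sigma^2}\,\frac{m\ell}{T^2}\Big(\frac1N+\frac{\log^2(2\ell)}m\Big)+\frac{L^2}{\sigma^2T}. \tag{8}$$

*In particular, the upper bounds in Theorem 2.6(i) hold.*

*Proof.* Estimate (8) combines Theorem 3.2 with Proposition 3.4. If $NK\ge1$, then $m\ell/(NT^2)=\theta^2/d$. Together with $\ell/T=\theta$, this gives the general upper bound. Under (2), both $\ell\log^2(2\ell)/T^2$ and $1/T$ are at most $m\ell/(NT^2)$.

If $NK<1$, then $\theta=d=1$, and the minimizer of $H$ is within distance $L/\sigma$ of $x^*$. □

**Example 3.6.** For $K\ge1$ there are simple explicit orders when $N=p+1$, $p$ is prime and $p^2$ divides $m$. Distribute the components evenly over the points of the plane $\mathbb F_p^2$. For each of the $p+1$ directions $\omega$, sweep through the $p$ lines of that direction one after another.

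Write $\xi(B)$ for the sum of the $\xi_i$ placed on a line or point $B$. The order $\omega$ is controlled by

$$Q_\omega(\xi)=2p\sum_{B\text{ of direction }\omega}\|\xi(B)\|^2+\frac{2m}p\sum_i\|\xi_i\|^2.$$

Two distinct points lie on exactly one line, so for $\xi\in Z$

$$\sum_{\text{lines }B}\|\xi(B)\|^2=p\sum_{\text{points }B}\|\xi(B)\|^2\le\frac mp\sum_i\|\xi_i\|^2.$$

The mean of the $Q_\omega(\xi)$ is therefore at most $\frac{4m}p\sum_i\|\xi_i\|^2$, and (8) follows without Lemma 2.7.

## 4 Rates for the objective values

We use the random order once, to get close to the minimizer of a regularized problem, and then continue along a fixed order. For nonsmooth components the second phase is iterative localization, as in [7]; see also [1].

**Lemma 4.1.** *In the setting of Problem 2.2, let $p_0\in C$ and $\rho>0$, and let $z_0\in C$ be a random point with $\mathbb E\|z_0-p_0\|^2\le\rho^2$. Let $1\le T'\le m^2$. Given $z_0$ and $\rho$, at most $T'$ steps along a fixed order produce $\hat x\in C$ with*

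$$\mathbb EF(\hat x)-F(p_0)\le178\,L\rho\,m/T'.$$

*Proof.* Put $k=\lfloor\log T'\rfloor$ and $\rho_j=4^{-j}\rho$. For $j\in[k]$ set

$$T_j=2^{k-j},\qquad\sigma_j=\frac{11mL}{T_j\rho_j},\qquad H_j=\iota_C+\frac{\sigma_j}2\|\cdot-z_{j-1}\|^2.$$

Here $z_j$ is the output of $T_j$ cyclic steps of Algorithm 3.1 for $F+H_j$. Let $p_j$ be the minimizer of $F+H_j$. By (6), $\|z_j-p_j\|\le\rho_j$. By the definition of $p_j$,

$$F(p_j)\le F(p_{j-1})+\frac{\sigma_j}2\|p_{j-1}-z_{j-1}\|^2.$$

We return $\hat x=z_k$. Summing these inequalities and using that $F$ is $L$-Lipschitz on $C$, we get

$$\mathbb EF(z_k)-F(p_0)\le\sum_{j=1}^k\frac{\sigma_j\rho_{j-1}^2}2+L\rho_k\le\frac{88\,mL\rho}{2^k}+\frac{L\rho}{4^k}\le\frac{178\,mL\rho}{T'}.\qquad□$$

**Theorem 4.2.** *Under (2), $E_2\lesssim\theta d^{-1/4}$.*

*Proof.* If $NK<1$, then $\theta=d=1$ and we return $x_0$. Otherwise let $H=\iota_C+\frac\sigma2\|\cdot-x_0\|^2$, and let $p_0$ minimize $F+H$. Then $F(p_0)\le\min_CF+\sigma R^2/2$.

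By (2) and (8), $\lceil T/2\rceil$ steps along one of $N$ orders produce a point $z_0$ with $\mathbb E\|z_0-p_0\|^2\le\rho^2$. Here $\rho=cL\theta/(\sigma\sqrt d)$ for an absolute constant $c$.

If $K\le1$, we return $\hat x=z_0$. If $K>1$, we apply Lemma 4.1 with $T'=\lfloor T/2\rfloor$, which is allowed because (2) implies $T\le m^2$. In both cases the method has $N$ orders and $\mathbb EF(\hat x)-F(p_0)\lesssim\theta L\rho$. Hence

$$\mathbb EF(\hat x)-\min_CF\lesssim\sigma R^2+\frac{L^2\theta^2}{\sigma\sqrt d}.$$

Choose $\sigma=L\theta d^{-1/4}/R$. □

For differentiable components we use Nesterov's accelerated method [17, Theorem 2]. Suppose that a convex function has a $\beta'$-Lipschitz gradient and is minimized over $C$ at $p$. Starting from $y\in C$ and using $k$ gradients at points of $C$, this method finds a point of $C$ with objective error at most $2\beta'\|y-p\|^2/k^2$.

**Theorem 4.3.** *If $K\ge4$, $NK^3\le m$ and (2) holds, then $E_3\lesssim N^{-1/3}K^{-2}$.*

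*Proof.* Put $k=\lfloor K/4\rfloor$, $\sigma=\beta N^{-1/3}k^{-2}\le\beta$ and $H=\iota_C+\frac\sigma2\|\cdot-x_0\|^2$. Let $p$ minimize $F+H$.

First run the accelerated method from $x_0$ for $k$ cyclic sweeps. It gives $z\in C$ with $(F+H)(z)-(F+H)(p)\le4\beta R^2/k^2$. The standard inequality for smooth convex functions and $-\nabla F(p)\in\partial H(p)$ yield

$$\begin{aligned}\frac1m\sum_i\|\nabla f_i(z)-\nabla f_i(p)\|^2&\le2\beta\big(F(z)-F(p)-\langle\nabla F(p),z-p\rangle\big)\\&\le2\beta\big((F+H)(z)-(F+H)(p)\big)\le\frac{8\beta^2R^2}{k^2}.\end{aligned}$$

Next compute all $\nabla f_i(z)$ in one sweep and use them as control variates, as in [10]. That is, replace $f_i$ by $f_i-\langle\nabla f_i(z),\cdot\rangle$ and $H$ by $H+\langle\nabla F(z),\cdot\rangle$. The sum $F+H$ is unchanged. We now have an instance of Problem 2.1 with $L=2\beta R$ and $G^2\le8\beta^2R^2/k^2$. By (8), $km$ steps along one of $N$ orders give

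$$\mathbb E\|\bar x-p\|^2\lesssim\frac{\beta^2R^2}{\sigma^2}\Big(\frac1{Nk^4}+\frac1{km}\Big)\lesssim\frac{\beta^2R^2}{\sigma^2Nk^4}.$$

Finally run the accelerated method from $\bar x$ for $k$ cyclic sweeps. In total we have used $3k+1\le K$ sweeps, and the output satisfies

$$\mathbb EF(\hat x)-\min_CF\lesssim\sigma R^2+\frac{\beta^3R^2}{\sigma^2Nk^6}=\frac{2\beta R^2}{N^{1/3}k^2}.\qquad□$$

## 5 Lower bounds

**Theorem 5.1.** *For all $m\ge2$ and $T,N\ge1$,*

$$E_1\gtrsim\theta d^{-1/2}+T^{-1/2},\qquad E_2\gtrsim\theta d^{-1/4}.$$

*If $K\ge1$, then also $E_3\gtrsim N^{-1/3}K^{-2}$.*

We take three devices from [2, 20]: chains whose links are missing from the components currently being visited, small thresholds, and random rotations. We build one chain for each order. The additional step is to couple all chains to a single descent direction $v$. A method following order $\omega$ cannot separate $v$ from the chain of $\omega$. Any progress along $v$ then causes an error in that chain, and this produces the exponents $1/4$ and $1/3$.

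### 5.1 The instance

Fix a list of $N$ orders. Cut each order into $J=\lceil T/\lfloor m/2\rfloor\rceil$ consecutive *rounds* of at most $\lfloor m/2\rfloor$ steps. Then $J\le3K+1\le4/\theta$.

Let $S_{\omega,r}$ be the set of indices in round $r$ of order $\omega$, and put $S_{\omega,r}=\emptyset$ for $J<r\le2J$. Let $\Omega_i$ be the set of orders in which $i$ occurs. Since $\sum_i|\Omega_i|\le N\ell\le md$, the set $I=\{i:|\Omega_i|\le2d\}$ satisfies $\alpha:=|I|/m\ge1/2$.

Let $X=\mathbb R\times(\mathbb R^{2J})^N$, with points $z=(z_0,z_1,\dots,z_N)$. Denote its standard basis vectors by $v$, for the coordinate $z_0$, and $e_{\omega,j}$. With $e_{\omega,0}=0$ define

$$w_{\omega,j}=e_{\omega,j}-e_{\omega,j-1},\qquad u_\omega=\frac1{2\sqrt{dJ}}\sum_{j=1}^{2J}e_{\omega,j}.$$

We call $w_{\omega,1},\dots,w_{\omega,2J}$ the *links* of chain $\omega$. Note that $\|u_\omega\|^2=1/(2d)$. Each coordinate of $z_\omega$ is a sum of at most $2J$ of the numbers $\langle w_{\omega,j},z\rangle$, and each of these numbers is a difference of coordinates. Hence

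$$\frac{\|z_\omega\|^2}{4J^2}\le\sum_j\langle w_{\omega,j},z\rangle^2\le4\|z_\omega\|^2. \tag{9}$$

For parameters $a,\gamma\in(0,\frac12]$ and $\tau\ge0$ put

$$b_i=av+\gamma\sum_{\omega\in\Omega_i}u_\omega\quad(i\in I),\qquad b_i=0\quad(i\notin I),$$

$$D_i(z)=\frac12\Big(\sum_{(\omega,j):\ i\notin S_{\omega,j}}\big(|\langle w_{\omega,j},z\rangle|-\tau\big)_+^2\Big)^{1/2}.$$

The part of $b_i$ orthogonal to $v$ has norm at most $\gamma$. The number $2D_i(z)$ is the distance from a linear image of $z$ to a cube. By (9), $D_i$ is therefore convex and $1$-Lipschitz, and $\frac12D_i^2$ is convex with a $1$-Lipschitz gradient. We use

$$\phi_i=D_i-\langle b_i,\cdot\rangle\ \text{ for Problems 2.1 and 2.2},\qquad \phi_i=\tfrac12D_i^2-\langle b_i,\cdot\rangle\ \text{ for Problem 2.3}.$$

The components are $f_i(x)=\phi_i(U^\top x)$, where $U:X\to\mathbb R^n$ is a linear isometry. The set $C$ is the unit ball, $x_0=0$ and $H=\iota_C+\frac12\|\cdot\|^2$. Thus $L=2$ and $R=\sigma=\beta=1$.

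For $r\in[J]$ define

$$V_{\omega,r}=\operatorname{span}\big(\{av+\gamma u_\omega\}\cup\{w_{\omega,j}:j<r\}\cup\{e_{\omega',j}:\omega'\ne\omega,\ j\in[2J]\}\big).$$

If $z\in V_{\omega,J}$, then each of the last $J$ coordinates of $z_\omega$ equals $\gamma z_0/(2a\sqrt{dJ})$. Consequently

$$\|z_\omega\|\ge\kappa|z_0|\quad\text{for all }z\in V_{\omega,J},\qquad\text{where }\kappa=\frac\gamma{2a\sqrt d}. \tag{10}$$

**Lemma 5.2.** *Let $\tau>0$, and let $n$ be sufficiently large in terms of $m,T,N,\tau$. For every method with the given list there is an isometry $U$ such that, with probability at least $1/2$,*

$$\operatorname{dist}(U^\top\hat x,V_{\omega,J})<\tau/2\quad\text{for some }\omega.$$

*Proof.* For $i\in S_{\omega,r}$, let $\phi_i^{\omega,r}$ be $\phi_i$ with all links $w_{\omega,j}$, $j\ge r$, omitted. This truncation has two properties.

First, $b_i\in V_{\omega,r}$ because $\omega\in\Omega_i$. So $\phi_i^{\omega,r}(U^\top\cdot)$ depends on $U$ only through its restriction to $V_{\omega,r}$.

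Second, $\phi_i=\phi_i^{\omega,r}$ on the open set $\{z:\operatorname{dist}(z,V_{\omega,r})<\tau/2\}$. Indeed, $w_{\omega,r}$ does not occur in $\phi_i$. The links $w_{\omega,j}$ with $j>r$ have norm $\sqrt2$ and are orthogonal to $V_{\omega,r}$, so their terms vanish on this set.

Now draw $U$ uniformly. For each $\omega$ consider an auxiliary run of the method, with the same random source, in which the answers in round $r$ come from $\phi_i^{\omega,r}(U^\top\cdot)$. If the method deviates from order $\omega$, we stop this run and set its remaining points to zero.

Let $x$ be a point queried in round $r$ of this run, or its output, in which case we put $r=J$. By the first property, $x$ is determined by the random source and the restriction of $U$ to $V_{\omega,r}$. Condition on these. For a unit vector $y\perp V_{\omega,r}$, the image $Uy$ is then uniform on the unit sphere of a subspace of dimension at least $n-\dim X$. Since $\|x\|\le1$,

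$$\mathbb E\operatorname{dist}(U^\top x,V_{\omega,r})^2\le\frac{\dim X}{n-\dim X}.$$

There are at most $N(T+1)$ such points. For large $n$, Markov's inequality shows that all these distances are below $\tau/2$ with probability at least $1/2$.

The true run follows some order $\omega$ of the list. On the event just described, it coincides with the auxiliary run for $\omega$, by the second property and induction over the steps. Averaging over $U$ gives an isometry with the asserted property. □

### 5.2 Proof of Theorem 5.1

It suffices to prove positive lower bounds on the error for $\tau=0$, at points $z\in V_{\omega,J}$ with $\|z\|\le1$. To see this, note three facts.

- A positive $\tau$ changes each $\phi_i$ on the unit ball by at most $\tau\sqrt{\dim X}$.
- By strong convexity, the minimizer in Problem 2.1 therefore moves by an amount that tends to zero with $\tau$.
- On the event in Lemma 5.2, projecting $U^\top\hat x$ onto $V_{\omega,J}$ moves it by less than $\tau/2$ and changes each $\phi_i$ by at most $\tau$.

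These estimates do not depend on $n$ or $U$. We may thus choose $\tau$ small and then $n$ large, losing a factor of at most $4$ in the expected error.

From now on let $\tau=0$, $\bar\phi=\frac1m\sum_i\phi_i$ and $z'=(z_1,\dots,z_N)$.

*The nonsmooth instance.* Put $\Delta^2=\sum_{\omega,j}\langle w_{\omega,j},z\rangle^2$. Every link occurs in at least half of the components, so $\frac1m\sum_iD_i(z)^2\ge\Delta^2/8$. Also $D_i(z)\le\Delta/2$. Together with (9), this gives

$$\frac1m\sum_iD_i(z)\ge\frac\Delta4\ge\frac{\|z'\|}{8J}.$$

Choose $\gamma=1/(16J)$. Then for every $z\in X$,

$$\bar\phi(z)\ge-\alpha az_0+\gamma\|z'\|,\qquad\text{with equality if }z'=0. \tag{11}$$

*The bound on $E_2$.* Choose $a=\gamma(4d)^{-1/4}$, so that $\gamma\kappa=a$. By (10) and (11), $\bar\phi\ge0$ on every $V_{\omega,J}$. On the other hand $\bar\phi(v)=-\alpha a$. The gap is thus at least $a/2\gtrsim\theta d^{-1/4}$.

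*The bound on $E_1$.* Choose $a=\gamma$, so that $\kappa=1/(2\sqrt d)$. By (11), the minimizer of $\bar\phi+\frac12\|\cdot\|^2$ is $z^*=\alpha av$. Hence $x^*=Uz^*$ and $\|\hat x-x^*\|\ge\|U^\top\hat x-z^*\|$. For $z\in V_{\omega,J}$, (10) gives

$$\|z-z^*\|\ge\max\{|z_0-\alpha a|,\kappa|z_0|\}\ge\frac{\kappa\alpha a}2\gtrsim\theta d^{-1/2}.$$

For the term $T^{-1/2}$ we use the classical instance of [16]. All components equal $\max_{j\le2T}(z_j-j\tau)$ on $\mathbb R^{2T}$. Within distance $\tau/4$ of $\operatorname{span}(e_1,\dots,e_{t-1})$, this function agrees with the maximum over $j\le t$. Use this truncation in step $t$ and argue as in Lemma 5.2. With probability at least $1/2$, the point $U^\top\hat x$ is then within $\tau/4$ of $\operatorname{span}(e_1,\dots,e_T)$. For $\tau=0$ the regularized minimizer is $-\frac1{2T}\sum_je_j$, which has distance $1/(2\sqrt T)$ from that span.

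*The bound on $E_3$.* Since $K\ge1$, we have $d=N$ and $\alpha=1$. Put

$$\mu=\frac1{64J^2},\qquad\gamma=\frac\mu2,\qquad a=\frac\mu{16}N^{-1/3},$$

so that $\kappa=4N^{-1/6}$. The objective separates as $\bar\phi(z)=-az_0+\sum_\omega\psi_\omega(z_\omega)$, where the $\psi_\omega$ are quadratic and $\psi_\omega(0)=0$. Every link occurs in at least half of the components, so (9) and $\|u_\omega\|\le N^{-1/2}$ give

$$\psi_\omega(y)\ge\mu\|y\|\Big(\|y\|-\frac1{2\sqrt N}\Big). \tag{12}$$

The minimizer $y_\omega$ of $\psi_\omega$ therefore has norm at most $1/(2\sqrt N)$. So $z^\circ=(\frac12,y_1,\dots,y_N)$ lies in the unit ball. For $z\in V_{\omega,J}$ with $\|z\|\le1$,

$$\bar\phi(z)-\bar\phi(z^\circ)\ge a\big(\tfrac12-z_0\big)+\psi_\omega(z_\omega)-\psi_\omega(y_\omega).$$

If $z_0\le1/4$, the right-hand side is at least $a/4$. If $z_0>1/4$, then $\|z_\omega\|\ge N^{-1/6}$ by (10), and (12) gives $\psi_\omega(z_\omega)\ge\frac\mu2N^{-1/3}=8a$. As $\psi_\omega(y_\omega)\le0$, the right-hand side is then at least $7a$. In both cases the gap is at least $a/4\gtrsim N^{-1/3}K^{-2}$. □

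Corollary 3.5 and Theorems 4.2, 4.3 and 5.1 together prove Theorem 2.6.

**Remark 5.3.** The three lower bounds that involve $N$ remain valid if each step may make any bounded number of calls to its component, including proximal calls over $C$. In the auxiliary run, answer a proximal call with the truncated function and count the resulting point among the queried points. The true and truncated functions agree near this point, so by convexity it is also the true proximal point.

## 6 Applications

### 6.1 Selection within a fixed sweep

Suppose that a method processes a random subset of the components in each sweep, either in index order or as one batch. This covers the Bernoulli selection in [4] and the fixed-size subsets proposed there. Whatever the law of the subsets, the method has $N=1$. After $K\ge1$ sweeps its worst-case error for Problem 2.2 is therefore at least of order $1/K$, in agreement with [5].

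Skipping can save evaluations, but it cannot overcome this limit on the number of sweeps. Under (2), drawing one of $N$ suitable orders lowers the limit by a factor of order $N^{1/4}$, and no list of that length does better.

### 6.2 Comparison with unlimited randomness

Let $\log^2(2m)\le K\le m$. Then Theorem 2.6(i) gives, for every $N$,

$$E_1\asymp\frac1{K\sqrt N}+\frac1{\sqrt{mK}}.$$

Thus on the order of $m/K$ orders are necessary and sufficient to reach the distance attainable with unlimited randomness. Drawing such an order takes fewer bits than drawing a single index. This applies, for instance, to support vector machines with $H=\lambda\|\cdot\|_1+\frac\sigma2\|\cdot\|^2$.

Objective values need more randomness. For $N=\lfloor m/K\rfloor$ we get $E_2\asymp m^{-1/4}K^{-3/4}$. This is already smaller in order than the bound $m^{-1/4}K^{-1/2}$ of [11] for reshuffling in every sweep. The rate $(mK)^{-1/2}$ of independent sampling, however, requires $N\gtrsim(m/K)^2$.

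For smooth components, accelerated variance reduction reaches the rate $1/(mK^2)$ once $K$ is large; see [20, Table 1]. By Theorem 5.1, this rate requires $N\gtrsim m^3$.

## 7 Conclusion

We have determined, up to absolute constants, the minimax error of incremental methods that choose among a short list of orders. Under the hypotheses of Theorem 2.6, the length of the list enters with exponent $1/2$ for distances, $1/4$ for nonsmooth objective values and $1/3$ for smooth objective values.

The results have three limitations. First, they count oracle calls. Each step of Algorithm 3.1 solves a convex program in $(m+1)n$ variables, and we make no claim about arithmetic cost. Second, we do not give matching upper bounds for objective values when the list is long. Third, a method that flips $\log N$ coins but selects components according to the answers can produce many more than $N$ orders. For such methods on Problem 2.2, with $K\ge1$ and under (2), the results above place the optimal error only between the orders $N^{-1}K^{-1}$ and $N^{-1/4}K^{-1}$.
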